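\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\def\X{\mathcal X}
\def\C{\mathcal C}
\def\E{\mathbf E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The exact price of tempering a Bayesian predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential probability forecasting when the data come from an unknown
member of an arbitrary set $\C$ of process measures. Ryabko proved that every
predictor is matched on all of $\C$, up to $O(\log n)$ cumulative log loss, by a
Bayesian predictor with a suitable prior. We determine how much of this survives
when the likelihood is raised to a power $\eta$, as in fractional and cold
posteriors, while the prior is still chosen freely. For every $\eta\ne1$ the
theorem fails: there is a set of binary processes on which every prior loses a
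factor $\max(\eta,1/\eta)$, and so has linear regret. The same factor is lost on
finite sets of i.i.d.\ measures. The factor is exact. For $\eta<1$ it is attained
on every $\C$ by a discrete prior. For $\eta>1$ it is approached by a discrete
prior whose weights are perturbed at random by stable variables. More precisely,
if the given predictor has average loss $\ell$ and the entropy rates are at most
$h>0$, then the worst-case average loss of the best prior is $\ell/\eta$ for
$\eta\le1$ and $\ell+(\eta-1)\min(\ell,h)$ for $\eta\ge1$. Randomization is used
only when $\eta>1$ and $h>\ell$.
\end{abstract}

\section{Introduction}
A Bayesian predictor consists of a prior and a rule for updating it.
\citet{Ryabko18} showed that, with Bayes' rule, the choice of the prior is all the
freedom one needs. Whatever the model set, and whatever predictor is proposed for
it, some prior does as well on every measure in the set and at every time step,
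up to an additive term of order $\log n$. As he points out, no multiplicative
constant appears. The prior in this theorem is fitted to the model set and to the
competitor, and it can be very irregular. One may therefore suspect that the prior
does all the work, and that the theorem would hold for any sensible way of
updating weights. In practice the rule is often changed by raising the likelihood
to a power $\eta$. Can the prior make up for such a change?

We show that it cannot, and compute what is lost. Ryabko's theorem holds for
$\eta=1$ and for no other value. Elsewhere a multiplicative constant is
unavoidable, and the best constant is $\max(\eta,1/\eta)$.

{\bf\noindent Setup.}
Symbols $x_1,x_2,\dots$ from a finite alphabet are generated by an unknown measure
$\mu$ from a known set $\C$. Before each symbol is seen, a predictor $\rho$
announces a distribution for it. Its loss $L_n(\mu,\rho)$ is the expected
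Kullback--Leibler divergence between the true and the announced distributions,
summed over $n$ steps. Given a prior $W$ on $\C$ and a learning rate $\eta>0$, the
{\em tempered predictor} $\nu_W^\eta$ averages the forecasts of the measures
$\mu'\in\C$ with weights proportional to $\mu'(x_1,\dots,x_t)^\eta\,W(d\mu')$. The
posterior is called hot if $\eta<1$ and cold if $\eta>1$.

{\bf\noindent Motivation.}
Hot posteriors are used as a protection against misspecification
\citep{Grunwald12,BPY19}. Cold posteriors are often found to improve the
predictions of neural networks, and one of the proposed explanations is that
cooling compensates for a poor prior \citep{Wenzel20}. It is thus natural to ask
whether the temperature and the prior are interchangeable. One direction is
Ryabko's theorem applied to $\rho=\nu_W^\eta$: if the data come from $\C$, then
whatever is gained by tempering can be gained, up to $O(\log n)$, by changing the
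prior. Our subject is the other direction. A lower bound for it has to hold for
all priors, including those designed with $\eta$ in mind.

{\bf\noindent The main result.}
For every $\eta>0$ we construct a set $\C$ of binary processes and a predictor
$\rho$ with linearly growing loss, such that for every prior $W$ some $\mu\in\C$
satisfies
$$
 L_n(\mu,\nu_W^\eta)\ge\big(\max(\eta,1/\eta)-o(1)\big)\,L_n(\mu,\rho).
$$
This remains true in expectation if the prior is drawn at random
(Theorem~\ref{th:lb}). The same factor appears for finite sets of i.i.d.\ measures
(Theorem~\ref{th:iid}). Multiplying the weights by a smooth function of the
one-step likelihood other than a power is worse still: on three or more letters,
no finite factor is then possible (Proposition~\ref{pr:psi}).

We also prove matching upper bounds, valid for all $\C$ and $\rho$, with additive
terms of order $\log n$ (Theorem~\ref{th:ub}). They show that heating and cooling
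are paid for differently. Suppose that $\rho$ has asymptotic average loss at most
$\ell$ on $\C$, and that the entropy rates in $\C$ are at most $h>0$. Then the
asymptotic average loss that can be guaranteed by choosing the prior is
\begin{equation}\label{eq:formula}
 \ell/\eta\quad\text{for }\eta\le1,\qquad\qquad
 \ell+(\eta-1)\min(\ell,h)\quad\text{for }\eta\ge1,
\end{equation}
and this cannot be improved for any value of the ratio $h/\ell$. In the case
$\eta>1$, $h>\ell$, the value is an infimum, and our prior is random: it is drawn
once, before the data are seen, and the bound holds in expectation for each
$\mu\in\C$. We do not know whether a non-random prior suffices in this case.

{\bf\noindent Related work.}
The optimality of some prior for an arbitrary model set was proved asymptotically
by \citet{Ryabko10,Ryabko17} and in finite time by \citet{Ryabko18}; see also the
book \citep{Ryabko20}. It fails for data from outside the model set
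\citep{Ryabko16}. These results concern $\eta=1$.

For a given prior and $\eta<1$, upper bounds carrying a factor $1/\eta$ go back to
the aggregating algorithm of \citet{Vovk90}, whose telescoping argument we use;
see also \citet{Zhang06}. For the maximum a posteriori predictor, which is the
limit of cooling, \citet{PH04} showed that the cumulative error with a given prior
can be exponentially larger than that of the Bayesian predictor. \citet{MFFK24}
prove that $\eta$ has little effect on the forecasts once the posterior has
concentrated. The losses in our examples are incurred before that happens.
\citet{Aitchison21} connects the success of cooling with curated data, in which
there is little label noise, and this agrees in spirit with the role of $h$
in~\eqref{eq:formula}. To our knowledge, neither the lower bounds over all priors
nor the upper bound $\eta\ell$ for cold posteriors were known. The property of
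stable laws behind the latter is classical. It underlies Poisson--Dirichlet
distributions \citep{PY97} and nested logit models \citep{Cardell97}.

\section{Setup}
Let $\X$ be a finite alphabet. Measures and predictors are probability measures on
$\X^\infty$. For a finite word $x$ we write $\mu(x)$ for the probability that the
sequence begins with $x$, and $\mu(a|x):=\mu(xa)/\mu(x)$. Logarithms are natural
unless a base is shown. The loss and the entropy are
$$
 L_n(\mu,\rho):=\sum_{x\in\X^n}\mu(x)\log\frac{\mu(x)}{\rho(x)},\qquad
 H_n(\mu):=-\sum_{x\in\X^n}\mu(x)\log\mu(x).
$$
By the chain rule, $L_n$ is the sum over the $n$ steps of the expected divergences
between $\mu(\cdot|x)$ and $\rho(\cdot|x)$. These are non-negative, so in a lower
bound we may discard any steps and any histories.

A prior $W$ is a probability measure on a non-empty set $\C$ of measures. The
tempered predictor is defined by
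\begin{equation}\label{eq:def}
 \nu_W^\eta(a|x):=\frac{\int\mu(x)^\eta\,\mu(a|x)\,W(d\mu)}
                       {\int\mu(x)^\eta\,W(d\mu)},
\end{equation}
where measures with $\mu(x)=0$ contribute nothing. If the denominator vanishes,
then $\nu_W^\eta(x)=0$ already, and the forecast is immaterial. For a discrete
prior with weights $w_k$ on measures $\mu_k$, the forecast is
$\sum_kp_k\mu_k(a|x)$, with {\em posterior weights}
$p_k\propto w_k\mu_k(x)^\eta$. Our lower bounds use compact sets $\C$ and cover
all Borel priors. Our upper bounds use discrete priors, so that $\C$ need not be
measurable.

A {\em random prior} is a prior drawn independently of the data, and $\E$ denotes
the expectation over this draw. The measure $\mu$ may depend on the law of the
prior, but not on the draw. Non-random priors are a special case.

\section{Main result}
The following theorem gives the lower bound in~\eqref{eq:formula}. The choice
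$\tau=1$ gives the factor $\max(\eta,1/\eta)$.

\begin{theorem}\label{th:lb}
Let $\X=\{0,1\}$, $\eta>0$ and $0<\tau\le1$. Put $\kappa:=1/\eta$ if $\eta\le1$,
and $\kappa:=1+(\eta-1)\tau$ if $\eta>1$. There exist a set of measures $\C$, a
predictor $\rho$ and a number $\ell>0$ such that
$$
 \lim_{n\to\infty}\tfrac1nL_n(\mu,\rho)=\ell,\qquad
 \limsup_{n\to\infty}\tfrac1nH_n(\mu)\le\tau\ell
 \qquad\text{for all }\mu\in\C,
$$
while for every random prior $W$ on $\C$ there is $\mu\in\C$ with
$$
 \liminf_{n\to\infty}\tfrac1n\E\,L_n(\mu,\nu_W^\eta)\ge\kappa\ell .
$$
\end{theorem}

The data in the proof come in blocks. Each block begins with a hint about a hidden
index and ends by disclosing that index. Against a hot posterior the hint is long
and nearly always true. The posterior is slow to accept it, and pays for every
step of the delay. Against a cold posterior the hint is nearly always noise, but
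it matches some of the measures perfectly, and the posterior gives these far too
much weight. The prior is of no help here, because the index suggested by the
noise is distributed in the same way as the true one, and their prior weights
cancel on average.

\begin{proof}
{\em Step 1: one block.}
Let $b\ge2$ and $K:=2^b$, and let the index $k$ range over $\{0,1\}^b$. Define a
length $m$, a probability $s$ and words $y_k\in\{0,1\}^m$ as follows:
$$
\begin{array}{llll}
 \eta\le1: & m:=\lceil b/\eta\rceil, & s:=1-1/b, &
   y_k\text{ is $k$ followed by $m-b$ zeros};\\[2pt]
 \eta>1: & m:=\lceil\tau b\rceil, & s:=1/b, &
   y_k\text{ consists of the first $m$ symbols of $k$}.
\end{array}
$$
Let $P_k$ be the following distribution on $\{0,1\}^{m+b}$. With probability $s$
the first $m$ symbols are $y_k$, and otherwise they are fair coin flips. The last
$b$ symbols are $k$.

The $P_k$ have disjoint supports, so their uniform mixture has loss exactly
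$b\log2$ on each of them. The entropy of $P_k$ is at most $\log2+(1-s)m\log2$.
This is $O(1)$ if $\eta\le1$, and it is at most $(\tau+o(1))b\log2$ in both cases.
Here and below, $o(1)$ and $O(1)$ refer to $b\to\infty$ and depend only on $b$,
$\eta$ and $\tau$.

We claim that, for any weights $w=(w_k)$ on the measures $P_k$, the tempered
predictor $\nu:=\nu_w^\eta$ satisfies
\begin{equation}\label{eq:block}
 \frac1K\sum_kL_{m+b}(P_k,\nu)\ge(\kappa-o(1))\,b\log2 .
\end{equation}
If some $w_k$ is zero then the left-hand side is infinite, so assume that all the
weights are positive.

{\em Step 2: proof of~\eqref{eq:block} for $\eta\le1$.}
Since the first $m$ symbols equal $y_k$ with probability at least $s$, and the
entropy is $O(1)$,
\begin{equation}\label{eq:hot}
 L_m(P_k,\nu)\ge s\log\frac1{\nu(y_k)}-O(1).
\end{equation}
The first $b$ symbols of $y_k$ are $k$, and the average of $\log(1/\nu(k))$ over
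$k$ is at least $b\log2$ by Jensen's inequality.

Now consider the prefix of $y_k$ of length $t$, where $b\le t<m$. Every $P_j$ with
$j\ne k$ gives it probability $2^{-t}/b$ and predicts a fair coin next. The
measure $P_k$ gives it a probability between $2^{-t}/b$ and $1$. Hence
$$
 p_k\le w_k(b2^t)^\eta\le w_k\,b\,2^{\eta t}.
$$
All but a fraction $1/b$ of the indices have $w_k\le b/K$. For these, $p_k\le1/b$
as long as $t\le t_0:=(b-3\log_2b)/\eta$; note that $t_0<m$. At each such step,
$\nu$ gives the next symbol of $y_k$ probability at most $(1+1/b)/2$. Therefore
$$
 \frac1K\sum_k\log\frac1{\nu(y_k)}
 \ge b\log2+\Big(1-\frac1b\Big)\max(t_0-b,0)\log\frac{2}{1+1/b}
 =\Big(\frac1\eta-o(1)\Big)b\log2 .
$$
Together with~\eqref{eq:hot}, this gives~\eqref{eq:block}.

{\em Step 3: proof of~\eqref{eq:block} for $\eta>1$.}
Let $p_k(x)$ be the posterior weights after the first $m$ symbols $x$. On the last
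$b$ steps all conditional probabilities of the $P_j$ are $0$ or $1$, so tempering
has no effect there, and $\nu$ gives the ending $k$ probability $p_k(x)$. The loss
on these steps is $\log(1/p_k(x))\ge0$. Under $P_k$, each $x$ has probability at
least $(1-s)2^{-m}$. So the left-hand side of~\eqref{eq:block} is at least
$(1-s)U$, where $U$ is the mean of $\log(1/p_k(x))$ over independent uniform $k$
and $x$.

Put $f_j(x):=1-s+s2^m\mathbf 1\{y_j=x\}$ and $w(x):=\sum_{j:\,y_j=x}w_j$. Then
$p_k(x)=w_kf_k(x)^\eta/\sum_jw_jf_j(x)^\eta$. Keeping in the denominator only the
terms with $y_j=x$, we obtain
$$
 \log\frac1{p_k(x)}\ge\eta\log(s2^m)-\eta\log f_k(x)+\log w(x)-\log w_k .
$$
The mean of $f_k(x)$ is $1$, so the mean of $\log f_k(x)$ is at most $0$. Each sum
$w(x)$ has $2^{b-m}$ terms. By concavity of the logarithm within each of these
groups, the mean of $\log w(x)-\log w_k$ is at least $(b-m)\log2$. Thus
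$$
 U\ge\big(b+(\eta-1)m\big)\log2-\eta\log b,
$$
and~\eqref{eq:block} follows.

{\em Step 4: concatenation.}
Join independent blocks with $b=2,3,\dots$. Each sequence of indices
$(k_2,k_3,\dots)$, $k_b\in\{0,1\}^b$, defines a measure
$P_{k_2}\times P_{k_3}\times\cdots$, and $\C$ is the set of these measures. The
correspondence is continuous and one-to-one, so a prior on $\C$ is a distribution
on index sequences. Let $\rho$ be the product of the uniform mixtures.

By the end of block $B$, the loss of $\rho$ is $\sum_{b\le B}b\log2$. The length
of a block is negligible compared with the total length of the preceding ones, and
$L_n$ and $H_n$ are non-decreasing in $n$. So the first two assertions hold with
$\ell:=(\log2)/(1+\lim_bm/b)$.

When block $b$ begins, the indices $k_2,\dots,k_{b-1}$ have been disclosed. All
measures with these indices have the same likelihood, and all others have
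likelihood zero. Hence, within block $b$, the predictor $\nu_W^\eta$ coincides with
$\nu_w^\eta$, where $w$ is the conditional distribution of $k_b$ under $W$ given
$k_2,\dots,k_{b-1}$. In particular, its loss on this block depends only on $W$ and
$k_2,\dots,k_b$. (If the conditioning event has $W$-probability zero, then the
cumulative loss is already infinite, and we count the loss on the block as
infinite.) Inequality~\eqref{eq:block} holds for every draw of $W$, and hence in
expectation. We can therefore choose $k_2,k_3,\dots$ one after another so that the
expected loss on block $b$ is at least $(\kappa-o(1))b\log2$ for every $b$. The
resulting measure $\mu$ satisfies the last assertion.
\end{proof}

Runs of zeros inserted between the blocks take up time without changing any loss.
The same ratio of losses therefore occurs on sets where $L_n(\mu,\rho)=o(n)$.

The factor does not come from the dependence in the data. Recall that on a set of
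$K$ measures the Bayesian predictor with the uniform prior has loss at most
$\log K$ at all times.

\begin{theorem}\label{th:iid}
Let $\eta>0$, $K=2^b$ and $n=b^2+1$. There is a set of $K$ i.i.d.\ measures
$\mu_k$ on a finite alphabet such that, as $b\to\infty$, every random prior
satisfies
$$
 \max_k\E\,L_n(\mu_k,\nu_W^\eta)\ge\big(\max(\eta,1/\eta)-o(1)\big)\log K .
$$
\end{theorem}

\begin{proof}
It is enough to bound the average over $k$, uniformly over non-random weights $w$.

Let $\eta\le1$ and $\delta:=1/\log b$. A symbol is a pair $(g,v)$, where $g$ is a
function from $\{1,\dots,K\}$ to $\{1,\dots,b\}$ and $v\in\{1,\dots,b\}$. Under
$\mu_k$, the function $g$ is uniform, and $v$ equals $g(k)$ with probability
$1-\delta$ and is uniform otherwise. The density of one symbol with respect to the
uniform distribution is
$f_k=\delta+(1-\delta)b\,\mathbf 1\{v=g(k)\}\in[\delta,b]$. Under $\mu_k$, the mean
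of $f_j$ is $1$ for $j\ne k$, and the mean of $\log f_k$ is at least
$(1-\delta)\log((1-\delta)b)+\delta\log\delta=(1-o(1))\log b$. By Jensen's
inequality, a step with posterior weights $p$ costs at least
$$
 (1-o(1))\log b-\log(1+bp_k).
$$
After any $t$ symbols, $p_k\le w_k(b/\delta)^{\eta t}$. All but a fraction
$\delta$ of the indices have $w_k\le1/(\delta K)$. For these, $p_k\le1/b$ whenever
$$
 t\le\frac{\log(\delta K/b)}{\eta\log(b/\delta)}
  =(1-o(1))\frac{\log K}{\eta\log b}.
$$
This number is less than $n$ for large $b$, and the bound follows.

Let $\eta>1$ and $\delta:=b^{-2}$. The alphabet is
$\{1,\dots,K\}\cup\{1',\dots,K'\}$. Under $\mu_k$, a symbol is $k'$ with
probability $1/b$. Otherwise it is unprimed: it equals $k$ with probability
$\delta$, and is uniform on $\{1,\dots,K\}$ with probability $1-\delta$. We may
assume that all $w_k>0$. Consider a history $x$ of $t\ge1$ unprimed symbols, in
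which $j$ occurs $N_j$ times. The posterior weights are
$p_j\propto w_je^{\eta GN_j}$, where $G:=\log(1+\delta K/(1-\delta))$. Both $\mu_k$
and the predictor give the primed symbols total probability $1/b$, so by the chain
rule the next step costs at least $b^{-1}\log(1/p_k)$. Moreover,
$$
 \log(1/p_k)\ge\log w_{x_1}-\log w_k+\eta G(1-N_k).
$$
For independent uniform $k$ and $x$, the mean of the right-hand side is
$\eta G(1-t/K)$. Each such history has $\mu_k$-probability at least $u^tK^{-t}$,
where $u:=(1-1/b)(1-\delta)$. The average loss is thus at least
$$
 \frac{\eta G}{b}\sum_{t=1}^{b^2}u^t\Big(1-\frac tK\Big)=(\eta-o(1))\log K .
 \qedhere
$$
\end{proof}

Finally, powers are essentially the only functions worth considering. Given
$\psi:[0,1]\to[0,\infty)$, let the {\em $\psi$-rule} multiply the weight of each
measure $\mu$ by $\psi(\mu(a|x))$ when $a$ is observed after $x$, and forecast the
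weighted average. The next statement is a direct consequence of the classical fact
that the logarithm is the only local proper score \citep{Bernardo79}.

\begin{proposition}\label{pr:psi}
Let $|\X|\ge3$. Let $\psi$ be continuous on $[0,1]$, positive and differentiable on
$(0,1)$, and not of the form $cu^\eta$ with $c,\eta>0$. Then there are two i.i.d.\
measures such that, for every random prior on them, the $\psi$-rule has linear
expected loss on one of the two.
\end{proposition}

\begin{proof}
If $\psi$ is constant, the forecast never changes, and any two distinct i.i.d.\
measures will do. Otherwise, put $f:=\log\psi$, and suppose that
$\sum_ap_af(q_a)\le\sum_ap_af(p_a)$ for all positive probability vectors $p,q$.
Differentiating in $q$ at $q=p$ shows that $p_af'(p_a)$ does not depend on $a$.
Since $|\X|\ge3$, any two positive numbers with sum less than $1$ are coordinates
of such a vector, so $uf'(u)$ is a constant $\eta$ on $(0,1)$. The assumed
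inequality forces $\eta\ge0$, and this is excluded.

Hence some $p,q$ violate the inequality. Take the two i.i.d.\ measures with these
marginals. If $q$ has positive prior weight, then under $p$ its posterior weight
tends to $1$ almost surely by the law of large numbers, and the loss is linear. If
$q$ has weight zero, then the loss under $q$ is linear. For a random prior, one of
these two cases has probability at least $1/2$.
\end{proof}

\section{Upper bound}
We now show that no set of measures is worse than the examples above. Put
$r_n:=2\log(n+1)+4$.

\begin{theorem}\label{th:ub}
Let $\C$ be any non-empty set of measures and $\rho$ any predictor. In each of the
following cases there is a discrete prior $W$ on $\C$ for which the stated bound
holds for all $\mu\in\C$ and all $n$.
\begin{itemize}
\item[(i)] For $\eta\le1$, with $W$ non-random:
$$L_n(\mu,\nu_W^\eta)\le\big(L_n(\mu,\rho)+r_n\big)/\eta.$$
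\item[(ii)] For $\eta\ge1$, with $W$ non-random:
$$L_n(\mu,\nu_W^\eta)\le L_n(\mu,\rho)+(\eta-1)H_n(\mu)+r_n.$$
\item[(iii)] For $\gamma>\eta>1$, with $W$ random:
$$\E\,L_n(\mu,\nu_W^\eta)\le\gamma L_n(\mu,\rho)
   +\frac{\gamma(\gamma-1)}{\gamma-\eta}\,r_n.$$
\end{itemize}
\end{theorem}

Together with Theorem~\ref{th:lb}, this proves~\eqref{eq:formula}. On the sets of
Theorem~\ref{th:lb}, the non-random priors of (i) and (ii) attain the lower bound
exactly. At $\eta=1$ the statement is Ryabko's theorem; we have not tried to
optimize the additive term.

Part (iii) is the delicate one, since a prior that is good at $\eta=1$ can be
exponentially worse at any $\eta>1$. To see this, take $K=2^b$ consecutive time
slots of length $b+2$. Let $\mu_k$ flip a fair coin, except that with probability
$1/2$ it fills slot $k$ with zeros. Use the uniform prior, let $\mu_k$ generate the
data, and put $i:=\lceil b/\eta\rceil+1$. For each $j\ne k$, with probability at
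least $\frac38 2^{-i}$, no slot before slot $j$ consists of zeros and slot $j$
begins with $i$ zeros. At that moment the likelihood ratio of $\mu_j$ to the fair
coin is at least $K^{1/\eta}$, and all the other ratios are at most $1$. So $\mu_j$
holds half of the posterior weight or more, and it predicts $0$ with probability at
least $3/4$. The forecast is then at least $5/8$ instead of $1/2$, which costs at
least $1/32$ by Pinsker's inequality. Summing over $j$ gives a loss of order at
least $K^{1-1/\eta}$, against at most $\log K$ for Bayes' rule.

A good cold prior must therefore be so uneven that chance coincidences seldom
change the leader. We make it uneven by multiplying the weights by heavy-tailed
variables. For stable variables, the expected loss of the cold predictor can be
written exactly in terms of an auxiliary {\em hot} posterior. H\"older's inequality
then reduces the problem to finding a prior that competes both with $\rho$ and with
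its own hot predictor. We obtain such a prior as a fixed point.

For $\beta>0$ and a discrete prior $V$ with weights $v_k$ on measures $\mu_k$,
write
$$
 Z_V(x):=\sum_kv_k\mu_k(x)^\beta,\qquad
 A_n(\mu,V):=\sum_{x\in\X^n}\mu(x)\log\frac{\mu(x)^\beta}{Z_V(x)} .
$$
Let $D$ be the set of words that have positive probability under some measure in
$\C$.

\begin{lemma}\label{lem}
For every $\beta>0$ and $0<\theta\le1$ there is a discrete prior $V$ on $\C$ such
that $Z_V$ and $\nu_V^\beta$ are positive on $D$ and, for all $\mu\in\C$ and all
$n$,
$$
 A_n(\mu,V)\le\theta L_n(\mu,\rho)+(1-\theta)L_n(\mu,\nu_V^\beta)+r_n .
$$
\end{lemma}

As in \citet{Ryabko18}, the prior is a weighted sum of one component for each
horizon and a regularizer. The components are least favourable priors, in the
manner of the minimax theorem for relative entropy \citep{Haussler97}, except that
they have to be chosen for all horizons at once.

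\begin{proof}
Since $D$ is countable, there is a discrete prior $V_0$ on $\C$ such that every
word in $D$ has positive probability under one of its atoms. Consider only discrete
priors $V\ge V_0/2$. For each $x\in D$, the numbers $Z_V(x)$ and $\nu_V^\beta(x)$
are then at most $1$ and are bounded away from $0$ uniformly in $V$. Indeed,
$Z_V\ge Z_{V_0}/2$, the numerators in~\eqref{eq:def} are at least half of those for
$V_0$, and the denominators are at most $1$.

Let $\rho'$ be the average of $\rho$ and the uniform i.i.d.\ measure, so that
$L_n(\mu,\rho')\le L_n(\mu,\rho)+\log2$. Define
$$
 g_n(\mu,V):=A_n(\mu,V)-\theta L_n(\mu,\rho')-(1-\theta)L_n(\mu,\nu_V^\beta).
$$
For $\mu\in\C$, this is $(1-\beta)H_n(\mu)$ plus a linear function of the vector
$(\mu(x))_{x\in D\cap\X^n}$, with coefficients bounded uniformly in $V$. It is thus
uniformly continuous in this vector, uniformly in $V$. Hence there is a finite set
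$\C_n\subset\C$ such that, for all $V$ under consideration,
\begin{equation}\label{eq:net}
 \sup_{\mu\in\C}g_n(\mu,V)\le\max_{\mu\in\C_n}g_n(\mu,V)+1 .
\end{equation}

Let $\Pi$ be the set of sequences $\pi=(\pi_n)_{n\ge1}$, where $\pi_n$ is a
distribution on $\C_n$. It is convex, and compact in the product topology. Put
$$
 V_\pi:=\tfrac12V_0+\sum_{n\ge1}a_n\pi_n,\qquad a_n:=\frac1{2n(n+1)} .
$$
The series that define $Z_{V_\pi}$ and $\nu_{V_\pi}^\beta$ converge uniformly in
$\pi$, so each $g_n(\mu,V_\pi)$ is continuous in $\pi$. Map $\pi$ to $\pi'$, where
$$
 \pi'_n(\mu)\propto\exp\big(c_n\,g_n(\mu,V_\pi)\big)\quad(\mu\in\C_n),
 \qquad c_n:=1+\log|\C_n| .
$$
By the Schauder--Tychonoff theorem, a continuous map of a non-empty compact convex
subset of a locally convex space into itself has a fixed point. Let $\pi$ be one,
and let $V:=V_\pi$. The $\pi_n$-mean of $c_ng_n$ equals
$\log\sum_{\mu\in\C_n}e^{c_ng_n(\mu,V)}$ minus the entropy of $\pi_n$, and this
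entropy is less than $c_n$. Therefore
\begin{equation}\label{eq:soft}
 \max_{\mu\in\C_n}g_n(\mu,V)\le\sum_\mu\pi_n(\mu)g_n(\mu,V)+1 .
\end{equation}

It remains to bound this mean. Let $P:=\sum_\mu\pi_n(\mu)\mu$ and
$I:=\sum_\mu\pi_n(\mu)L_n(\mu,P)$. For every predictor $\sigma$,
\begin{equation}\label{eq:comp}
 \sum_\mu\pi_n(\mu)L_n(\mu,\sigma)=I+L_n(P,\sigma)\ge I .
\end{equation}
For $x\in\X^n$ with $P(x)>0$, put $f_\mu:=\mu(x)/P(x)$. The numbers
$\pi_n(\mu)f_\mu$ form a probability distribution on $\C_n$. Let $J(x)$ be the mean
of $\log f_\mu$ under this distribution, so that $\sum_xP(x)J(x)=I$. By Jensen's
inequality,
$$
 \frac{Z_V(x)}{P(x)^\beta}\ge a_n\sum_{\mu:\,f_\mu>0}\pi_n(\mu)f_\mu\cdot
 f_\mu^{\beta-1}\ge a_ne^{(\beta-1)J(x)} .
$$
Consequently,
$$
 \sum_\mu\pi_n(\mu)A_n(\mu,V)
 =\sum_xP(x)\Big(\beta J(x)-\log\frac{Z_V(x)}{P(x)^\beta}\Big)
 \le I+\log\frac1{a_n}.
$$
Applying~\eqref{eq:comp} to $\rho'$ and to $\nu_V^\beta$, we see that the mean
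in~\eqref{eq:soft} is at most $\log(1/a_n)$. By~\eqref{eq:net}
and~\eqref{eq:soft}, $g_n(\mu,V)\le\log(1/a_n)+2$ for all $\mu\in\C$. Passing from
$\rho'$ to $\rho$ adds at most $\log2$, and $\log(2/a_n)+2\le r_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ub}]
In each case we take $V$ from Lemma~\ref{lem}. For $xa\in D$, let
$p_k:=v_k\mu_k(x)^\beta/Z_V(x)$ and $q_k:=\mu_k(a|x)$. Then
\begin{equation}\label{eq:tel}
 \sum_kp_kq_k=\nu_V^\beta(a|x),\qquad
 \sum_kp_kq_k^\beta=\frac{Z_V(xa)}{Z_V(x)},
\end{equation}
and $Z_V$ equals $1$ on the empty word.

(i) Take $\beta=\eta$, $\theta=1$ and $W=V$. By Jensen's inequality,
$\sum_kp_kq_k\ge(\sum_kp_kq_k^\eta)^{1/\eta}$. Multiplying over the time steps
gives $\nu_V^\eta\ge Z_V^{1/\eta}$ on $D$. Hence
$L_n(\mu,\nu_V^\eta)\le A_n(\mu,V)/\eta$, and the lemma applies.

(ii) Make the same choices. Now $q_k\ge q_k^\eta$, so $\nu_V^\eta\ge Z_V$ on $D$.
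Hence $L_n(\mu,\nu_V^\eta)\le A_n(\mu,V)+(\eta-1)H_n(\mu)$, and the lemma applies
again.

(iii) Take
$$
 \alpha:=\frac1\gamma,\qquad\beta:=\frac\eta\gamma,\qquad
 \theta:=\frac{\gamma-\eta}{\gamma-1},
$$
so that $0<\alpha<\beta<1$ and $\beta=\theta\alpha+(1-\theta)$. Let
$S,S_1,S_2,\dots$ be independent positive stable variables with Laplace transform
$\E e^{-zS}=e^{-z^\alpha}$; these exist for every $0<\alpha<1$
\citep[Section XIII.6]{Feller71}. The Laplace transform shows that $\E S^{-1}$ and
$\E S^{\alpha/2}$ are finite, so $\E|\log S|<\infty$. It also shows that if
$d_k\ge0$ and $0<\sum_kd_k^\alpha<\infty$, then $\sum_kd_kS_k$ is distributed as
$(\sum_kd_k^\alpha)^\gamma S$. In particular,
\begin{equation}\label{eq:stable}
 \E\log\sum_kd_kS_k=\gamma\log\sum_kd_k^\alpha+\E\log S .
\end{equation}

Let $W$ give the measure $\mu_k$ a weight proportional to $v_k^\gamma S_k$. These
numbers have an almost surely finite sum, because $\sum_kv_k=1$.
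Apply~\eqref{eq:stable} to the numerator of~\eqref{eq:def}, with
$d_k=v_k^\gamma\mu_k(x)^\eta q_k$, and to the denominator, with
$d_k=v_k^\gamma\mu_k(x)^\eta$. For $xa\in D$ this gives the identity
$$
 \E\log\nu_W^\eta(a|x)=\gamma\log\sum_kp_kq_k^\alpha .
$$
By H\"older's inequality,
$$
 \sum_kp_kq_k^\beta\le\Big(\sum_kp_kq_k^\alpha\Big)^{\theta}
                      \Big(\sum_kp_kq_k\Big)^{1-\theta}.
$$
Take logarithms, use~\eqref{eq:tel}, and sum over the time steps. For every
$x\in D$ we obtain
$$
 \log Z_V(x)\le\theta\alpha\,\E\log\nu_W^\eta(x)+(1-\theta)\log\nu_V^\beta(x).
$$
Subtract this from the identity
$\beta\log\mu(x)=\theta\alpha\log\mu(x)+(1-\theta)\log\mu(x)$, and average over
$x\in\X^n$ with respect to $\mu$. The result is
$$
 A_n(\mu,V)\ge\theta\alpha\,\E\,L_n(\mu,\nu_W^\eta)
              +(1-\theta)L_n(\mu,\nu_V^\beta).
$$
Compare this with Lemma~\ref{lem}. The term with $\nu_V^\beta$ is finite and
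cancels, leaving
$$
 \theta\alpha\,\E\,L_n(\mu,\nu_W^\eta)\le\theta L_n(\mu,\rho)+r_n .
$$
Dividing by $\theta\alpha$ completes the proof.
\end{proof}

\section{Conclusion and future work}
The absence of a multiplicative constant in Ryabko's theorem is a property of
Bayes' rule itself, which no choice of prior can transfer to a tempered rule. The
right prior does, however, keep the constant down to $\max(\eta,1/\eta)$, whereas
cooling a prior that was good at $\eta=1$ can increase the loss exponentially.

{\bf\noindent Necessity of randomization.}
For $\eta>1$, the lower bound applies to all priors, but the upper bound that does
not involve the entropy uses a random one. For a given $n$ and a given finitely
supported distribution on $\C$, some draw satisfies the bound of
Theorem~\ref{th:ub}(iii) on average. We have not shown that a single draw serves
all $\mu\in\C$. Since $\nu_W^\eta$ is not linear in $W$, averaging the priors does
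not average the predictors. The best factor for non-random priors is at least
$\eta$, and we do not know whether it equals $\eta$, or even whether it is finite.

{\bf\noindent Further generalizations.}
The rate $\eta$ is fixed throughout this work. Methods such as that of
\citet{Grunwald12} learn it from the data, and it would be useful to know which of
them retain the factor $1$ on every model set. One can also let the data come from
outside $\C$, which is the usual reason for heating. Theorem~\ref{th:lb} gives the
cost of this precaution when the model is correct. It remains to find the best
trade-off between this cost and the protection obtained, with the prior and the
rate chosen together.

\end{document}
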